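# Frequentist coverage from Gibbs representations of predictively oriented posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictively oriented (PrO) posterior estimates a mixing distribution, but does not report its own sampling error. We show that its $m$-particle Gibbs representation does, for the logarithmic score and models with bounded likelihood ratios, when the learning rate is $n/m$ and $n^{1/2}\log^4 n\ll m\le n$. For independent data from any distribution and in any dimension, the expected posterior variance of every bounded function of the particles is at least $1-o(1)$ times the sampling variance of its posterior mean. For identically distributed data, credible intervals for bounded, non-degenerate linear functionals cover the population PrO posterior with at least their nominal probability asymptotically. This second result also requires $m^2/n$ to dominate an effective dimension, which is automatic when $m\gg n^{2/3}$. Both conclusions can fail when $m=o(n^{1/2})$.

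## 1 Introduction

In a regular, well-specified model, Bayesian credible intervals are approximate confidence intervals. Under misspecification they can be arbitrarily too narrow (Kleijn and van der Vaart, 2012), and independent data sets from one source can give contradictory posteriors (Yang and Zhu, 2018). The usual repairs add a frequentist step: a sandwich covariance (Müller, 2013), a bootstrap (Huggins and Miller, 2023), or an infinitesimal jackknife (Giordano and Broderick, 2023).

PrO posteriors respond to misspecification by scoring the predictive mixture that a posterior induces (Shen et al., 2025; McLatchie et al., 2025). Their spread need not vanish as data accumulate, so it does not tell us how much a conclusion would change in a new sample. The guarantees of McLatchie et al. (2025) and Javeed et al. (2026) control predictive risk, but do not give confidence intervals.

McLatchie et al. (2026) approximate the PrO posterior by the marginal of a Gibbs measure on $m$ particles, which can be sampled by Markov chain Monte Carlo. Sharrock et al. (2026) identify and remove the leading bias of that marginal. In both papers the final estimate averages over sampled configurations, and the variation between configurations is treated as numerical error.

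We show that, for one choice of $m$, this variation measures sampling error. Take the logarithmic score, a model with bounded likelihood ratios, and $m=n/\lambda_n$, where $\lambda_n$ is the learning rate. If $m$ exceeds $n^{1/2}$ by a polylogarithmic factor, the Gibbs measure does not understate sampling variance, however badly the model is misspecified. Under further conditions on the functional and on an effective dimension, quantiles of the sampler's output are confidence limits for the population PrO posterior. No smoothness, identifiability or prior mass condition is needed.

Section 2 fixes the setting. Section 3 gives a dimension-free formula for posterior variances, a finite-sample calibration inequality, and the coverage theorems. Section 4 examines the number of particles required. All proofs are in the Appendix.

## 2 The Gibbs representation

Let $\Theta$ be a measurable space with prior $\Pi$, and let $p_\theta(x)$ be a jointly measurable family of densities. An observation may include covariates, in which case $p_\theta$ is a conditional density. Write $Qf=\int f\,\mathrm dQ$, $p_Q=\int p_\theta\,\mathrm dQ(\theta)$ and $\operatorname{osc}(f)=\sup f-\inf f$. The empirical measures of the data and of the particles are $P_n$ and $\widehat Q_m=m^{-1}\sum_j\delta_{\theta_j}$.

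For the logarithmic score, the Gibbs representation of McLatchie et al. (2026) is
$$
Q_{n,m}(\mathrm d\theta_{1:m})\propto\prod_{i=1}^n p_{\widehat Q_m}(x_i)^{\alpha}\;\Pi^{\otimes m}(\mathrm d\theta_{1:m}),\qquad \alpha=m\lambda_n/n. \tag{1}
$$
Its one-particle marginal $\bar Q_{n,m}$ is the particle PrO posterior. Moments conditional on $x_{1:n}$ refer to (1), while $\mathbb E_0$ and $\operatorname{var}_0$ refer to the data. For data drawn from $P_0$, the *population PrO posterior* is
$$
Q_\lambda=\arg\min_Q\left\{-\int\log\frac{p_Q}{p_\Pi}\,\mathrm dP_0+\frac{d_{\mathrm{KL}}(Q;\Pi)}{\lambda_n}\right\}. \tag{2}
$$

**Assumption 1.** There are $B\ge2$ and a positive measurable function $\underline p$ such that $t_x(\theta)=p_\theta(x)/\underline p(x)$ lies in $[1,B]$ for all $\theta$ and $x$.

**Assumption 2.** We have $n\ge3$, $\lambda_n=n/m$, and $B^{c_0}n^{1/2}\log^4n\le m\le n$, where $c_0$ is a sufficiently large absolute constant.

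Assumption 1 does not restrict the dimension. It holds, for instance, for any classifier whose class probabilities are at least $1/B$. Assumption 2 sets $\alpha=1$, so that (1) is the Bayes posterior of an equally weighted mixture. Neither assumption restricts the law of the data on the sample space. Throughout,
$$
\varepsilon=\left(n^{1/2}\log^4 n\,/\,m\right)^{1/2},
$$
and $C$ denotes a factor $B^c$, where the absolute constant $c$ may change between occurrences.

## 3 Theoretical guarantees

### 3.1 Posterior variance

Given distributions $Q$ on parameters and $P$ on observations, let $r_x(\theta)=p_\theta(x)/p_Q(x)$. On $L^2(Q)$ modulo constants, define the positive operator $Hh=\int\operatorname{cov}_Q(h,r_x)\,r_x\,\mathrm dP(x)$. Put $g=(I+\lambda_nH)^{-1}f$ and
$$
\mathcal V(f;Q,P)=\frac{\operatorname{cov}_Q(f,g)}{m}=\min_{w\in L^2(P)}\left[\frac1m\operatorname{var}_Q\Big\{f-\int w(x)\,r_x\,\mathrm dP(x)\Big\}+\frac{Pw^2}{n}\right]. \tag{3}
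$$
The minimiser is $w(x)=\lambda_n\operatorname{cov}_Q(g,r_x)$, and the corresponding residual is $g$.

**Theorem 1.** *Under Assumptions 1 and 2, for every data set and every bounded $f$,*
$$
\left|\operatorname{var}(\widehat Q_mf\mid x_{1:n})-\mathcal V(f;\bar Q_{n,m},P_n)\right|\le C\varepsilon\,\mathcal V(f;\bar Q_{n,m},P_n)+n^{-10}\operatorname{osc}(f)^2 .
$$

For a fixed interaction and $m\to\infty$, covariances of this form are classical (Ben Arous and Brunaud, 1990), and the same operator appears in Sharrock et al. (2026). Here the interaction strength $\lambda_n$ may be within a polylogarithmic factor of $m$, and the rank of $H$ is unrestricted. The closest result we know is that of Mikulincer and Sohn (2025), who approximate the covariance of an Ising model with one strong repulsive direction. Guo et al. (2026) give covariance upper bounds in arbitrary rank for a specially constructed pairwise model.

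### 3.2 Finite-sample calibration

**Theorem 2.** *Under Assumptions 1 and 2, let $x_1,\dots,x_n$ be independent, with arbitrary and possibly different distributions. For every bounded measurable $G:\Theta^m\to\mathbb R$,*
$$
\operatorname{var}_0\{\mathbb E(G\mid x_{1:n})\}\le(1+C\varepsilon)\,\mathbb E_0\{\operatorname{var}(G\mid x_{1:n})\}.
$$

The theorem covers non-linear functions of the particles and regression with fixed covariates. Applied to an indicator, it says that every posterior probability $Z$ satisfies $\operatorname{var}_0(Z)\le(1+C\varepsilon)\mathbb E_0\{Z(1-Z)\}$. So $Z$ cannot behave like a random choice between zero and one, which is the pathology described by Yang and Zhu (2018).

The underlying reason is that $p_Q(x)$ is linear in $Q$. The negative Hessian of $\log p_Q(x)$ is therefore the outer product of its gradient, for every $x$. Curvature thus dominates score variance under any data distribution. Convexity is already known to help posterior concentration under misspecification (Kleijn and van der Vaart, 2006; Grünwald and van Ommen, 2017). The difficulty here is that equally weighted $m$-point measures do not form a convex set. Theorem 1 shows that they behave like one when $m$ is large enough.

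### 3.3 Asymptotic properties

Now let the data be independent draws from $P_0$, and write $Q_\circ=\mathbb E_0(\bar Q_{n,m})$. Let $\mathcal V_n=\mathcal V(f;Q_\circ,P_0)$, let $w_n$ be the minimiser in (3), and put $\mathcal S_n=\operatorname{var}_{P_0}(w_n)/n$. By (3), $\mathcal S_n\le\mathcal V_n$.

Fix $\beta\in(0,1)$, and let $z=\Phi^{-1}(1-\beta/2)$ be the normal quantile. Let $I_n$ be the equal-tailed $1-\beta$ credible interval for $\widehat Q_mf$. In the limits below, the model, $B$, the prior, $P_0$ and $f$ may all depend on $n$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $m/(B^{c_0}n^{1/2}\log^4n)\to\infty$. Let $f$ be bounded and non-degenerate, in the sense that $m^2\mathcal V_n/\operatorname{osc}(f)^2\to\infty$. Then:*

*(i) the posterior law of $(\widehat Q_mf-\bar Q_{n,m}f)/\mathcal V_n^{1/2}$ converges weakly to $\mathcal N(0,1)$, in probability;*

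*(ii) $\bar Q_{n,m}f-Q_\circ f=(P_n-P_0)w_n+o_{P}(\mathcal V_n^{1/2})$;*

*(iii) $\Pr(Q_\circ f\in I_n)=2\Phi\{z(\mathcal V_n/\mathcal S_n)^{1/2}\}-1+o(1)\ge1-\beta-o(1)$.*

Non-degeneracy says that one particle cannot move $\widehat Q_mf$ by an appreciable fraction of a posterior standard deviation. Since $\operatorname{tr}H\le B$, it holds whenever $\operatorname{var}_{Q_\circ}(f)/\operatorname{osc}(f)^2\gg Bn/m^2$.

The intervals can have parametric width even though $m\ll n$. Let $f(\theta)=\int\varphi\,p_\theta$ be a predictive expectation, and suppose that $P_0$ has a positive density $p_0$. Taking $w=\varphi\,p_{Q_\circ}/p_0$ in (3) gives $\mathcal V_n\le n^{-1}\int\varphi^2p_{Q_\circ}^2/p_0$.

It remains to relate $Q_\circ$ to (2). Define the effective dimension
$$
d_n=\max\Big[1,\ \sup_{Q,P}\operatorname{tr}\{\lambda_nH(I+\lambda_nH)^{-1}\}\Big]\le Bn/m .
$$

**Theorem 4.** *Under Assumptions 1 and 2, $Q_\circ$ is the population PrO posterior for a prior $\Pi'$ with $|\log\mathrm d\Pi'/\mathrm d\Pi|\le Cn/m^2$. If $nd_n\le m^2$, then every bounded $f$ satisfies*
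$$
|Q_\circ f-Q_\lambda f|\le C\,\frac{(nd_n)^{1/2}}{m}\,\mathcal V_n^{1/2}.
$$
*Consequently, if the conditions of Theorem 3 hold and $B^{c_0}nd_n/m^2\to0$, then parts (ii) and (iii) of Theorem 3 hold with $Q_\lambda$ in place of $Q_\circ$.*

## 4 The number of particles

### 4.1 Sufficient numbers

For fixed $B$, all the lower bounds on $m$ hold when $m\gg n^{2/3}$, whatever the model. Smooth models need fewer particles. If every $t_x$ is uniformly within $\lambda_n^{-1/2}$ of a fixed $d$-dimensional space of functions, the eigenvalues of $H$ after the $d$-th sum to at most $1/\lambda_n$. Hence $d_n\le d+1$.

As an example, take the Gaussian location model with means in a fixed ball of $\mathbb R^p$. Let $P_0$ be supported in a ball of radius $O(\log^{1/2}n)$. Sub-Gaussian data reduce to this case after conditioning on an event of probability $1-o(1)$, with the target defined by the conditioned law. Then $B=n^{o(1)}$, and expanding $e^{\langle\theta,x\rangle}$ to degree $\lceil\log n\rceil$ gives $d_n=O(\log^pn)$. Thus $m=n^{\gamma}$ suffices for any fixed $\gamma\in(1/2,1]$.

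### 4.2 A demonstrative example

**Proposition 1.** *Let parameters and observations take values in $\{0,1\}$, with $p_\theta(\theta)=3/4$, a uniform prior, and $f(\theta)=\theta$.*

*(i) If $\alpha=1$ and $m=o(n^{1/2})$, there is a sequence of distributions $P_0$ under which some posterior probability converges in law to $\mathrm{Bernoulli}(1/2)$. Moreover, $I_n$ covers no deterministic sequence with probability above $1/2+o(1)$.*

*(ii) If $\alpha>0$ is fixed, $n^{1/2}\ll m\ll n$ and $P_0$ is uniform, then $\Pr(Q_\lambda f\in I_n)\to2\Phi(z\alpha^{-1/2})-1$.*

In part (i), the inequality of Theorem 2 fails with every constant. Its particle requirement is therefore optimal up to the logarithmic factor. Part (ii) shows that coverage can be exactly nominal at $\alpha=1$. It also shows that, at a given learning rate, taking $\alpha n/\lambda_n$ particles with a fixed $\alpha>1$ can make the intervals too narrow.

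## 5 Discussion

These results give a statistical criterion for the number of particles, a choice left open by McLatchie et al. (2026). With $m=n/\lambda_n$ in the stated range, one run of the sampler provides both an estimate of the PrO posterior and confidence limits for it.

The target is the regularised optimum (2). We make no coverage claim for the unregularised predictive optimum, whose distance from $Q_\lambda$ may exceed the width of the intervals. The argument is specific to the logarithmic score and to bounded likelihood ratios, although $B$ may grow as a small power of $n$. The constants and the power of the logarithm are not optimised, and we have not analysed the cost of sampling from (1).

## A Proofs of main results

The proof of Theorem 1 is an induction on the number of particles. It alternates between conditioning on particles and conditioning on a weak auxiliary observation. Both devices come from the theory of spectral independence and localisation (Anari et al., 2020; Chen and Eldan, 2022).

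### A.1 Preliminaries

Write $\lambda=\lambda_n$, $\bar Q=\bar Q_{n,m}$ and $\delta=n^{1/2}/m$. Thus $\delta^2=\lambda/m$, $\varepsilon^2=\delta\log^4n$ and $\delta\le\varepsilon$. For an absolute constant $A$, put
$$
L=\lceil A\log n\rceil,\qquad b=\varepsilon/L,\qquad\sigma=b/L^{1/2}.
$$
The symbol $\tau$ denotes a number at most $n^ce^{-L/c}$, with $c$ absolute and independent of $A$. We first fix $A$ so that every such term is at most $n^{-10}$. We then fix $c_0$ so that, for every $C$ below, $C\varepsilon$ is as small as required and $C\le n$. This is possible because Assumption 2 gives $\varepsilon^2\le B^{-c_0}$ and $n\ge B^{2c_0}$.

Fix the data. Let $X(\theta)\in\mathbb R^n$ have entries $\{t_{x_i}(\theta)-1\}/m$. It lies in the cube $Y=[0,(B-1)/m]^n$, whose diameter is at most $B\delta$. For $0\le k\le m$, a probability measure $\nu$ on $\Theta$, and an *offset* $a\in\mathbb R^n$, define
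$$
u=a+\sum_{j\le k}X(\theta_j),\qquad \mu_{k,a}(\mathrm d\theta_{1:k})=e^{-\Lambda_k(a)}\prod_{i=1}^nu_i\;\nu^{\otimes k}(\mathrm d\theta_{1:k}),
$$
where $\Lambda_k$ is the log normalising constant. Taking $\nu=\Pi$ gives $\mu_{m,\mathbf 1}=Q_{n,m}$. Offsets range over
$$
\mathcal D_k=\Big[1-h_k,\ 1+h_k+\tfrac{(m-k)(B-1)}{m}\Big]^n,\qquad h_k=\frac12-\frac{\log\max(k,1)}{4\log m}.
$$
Then $\mathcal D_k+Y\subset\mathcal D_{k-1}$, and $1/2\le u_i\le2B$ when $a\in\mathcal D_k$.

Under $\mu_{k,a}$, let $q=q_{k,a}$ be the one-particle marginal. Put $\rho_i=1/u_i$, $\bar u=\mathbb Eu$, $D=\operatorname{diag}(\bar u)$ and $F=\sum_{j\le k}f(\theta_j)$. Differentiating in $a$ gives, for a function $G$ of the particles,
$$
\nabla\Lambda_k=\mathbb E\rho,\qquad\nabla^2\Lambda_k=\operatorname{cov}(\rho)-\operatorname{diag}(\mathbb E\rho_i^2),\qquad\nabla\,\mathbb EG=\operatorname{cov}(G,\rho). \tag{A.1}
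$$
Given $\theta_1=\theta$, the other particles have law $\mu_{k-1,a+X(\theta)}$. Hence
$$
\log\frac{\mathrm dq}{\mathrm d\nu}(\theta)=\Lambda_{k-1}\{a+X(\theta)\}-\Lambda_k(a),\qquad \mathbb E(\rho\mid\theta_1=\theta)=\nabla\Lambda_{k-1}\{a+X(\theta)\}. \tag{A.2}
$$
We also use the identity
$$
\rho_i=\frac1{\bar u_i}-\frac{u_i-\bar u_i}{\bar u_i^2}+R_i,\qquad R_i=\frac{(u_i-\bar u_i)^2}{u_i\bar u_i^2}. \tag{A.3}
$$

Define
$$
V_{k,a}(f)=\min_{v\in\mathbb R^n}\left\{k\operatorname{var}_q(f-\langle v,X\rangle)+|Dv|^2\right\}. \tag{A.4}
$$
The substitution $w(x_i)=\lambda\bar u_iv_i$ shows that $V_{m,\mathbf 1}(f)=m^2\mathcal V(f;\bar Q,P_n)$ when $\nu=\Pi$. If $0\le f\le1$, the minimiser has $|v|^2\le k$, so $\operatorname{osc}(f-\langle v,X\rangle)\le n$.

Two elementary facts will recur. First, if $\mathrm dq'/\mathrm dq\ge e^{-\varepsilon}$ outside a set $N$, then
$$
\operatorname{var}_{q'}(h)\ge e^{-\varepsilon}\operatorname{var}_q(h)-q(N)\operatorname{osc}(h)^2. \tag{A.5}
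$$
Second, suppose that $\operatorname{var}(F)\le\kappa k\operatorname{var}_q(f)$ for all bounded $f$. Then every bounded symmetric $G$ satisfies
$$
\operatorname{var}\{\mathbb E(G\mid\theta_1)\}\le(\kappa/k)\operatorname{var}(G). \tag{A.6}
$$
To see this, take $f=\mathbb E(G\mid\theta_1=\cdot)$ and apply Cauchy–Schwarz to $k\operatorname{var}_q(f)=\operatorname{cov}(G,F)$.

Let $\mathsf H_k$ be the statement that, for all $\nu$, all $a\in\mathcal D_k$, all bounded $f$ and all $v\in\mathbb R^n$,
$$
\operatorname{var}(F)\le4k\operatorname{var}_q(f),\qquad\operatorname{var}\langle v,u\rangle\le10B^2|v|^2 .
$$

**Lemma A.1.** *Assume $\mathsf H_k$. On $\mathcal D_k$, each $u_i$ is sub-Gaussian with variance proxy $B^2/m$, and*
$$
\mathbb E|R|^2\le C\delta^2,\qquad\|\operatorname{cov}(\rho)\|\le C,\qquad\|\nabla^2\Lambda_k\|\le C.
$$

*Proof.* Tilting $\nu$ by $e^{sX_i}$ tilts $\mu_{k,a}$ by $e^{su_i}$. By $\mathsf H_k$, the variance of $u_i$ is at most $B^2/m$ under every such tilt, which proves the first claim. Hence $\mathbb ER_i^2\le C/m^2$. The other bounds follow from (A.3), $\mathsf H_k$ and (A.1). ∎

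By (A.2), $\nabla\Lambda_k(a)$ is an average of $\nabla\Lambda_{k-1}$ over points of $a+Y$. So $\mathsf H_{k-1}$ implies
$$
|\nabla\Lambda_{k-1}(a+y)-\nabla\Lambda_k(a)|\le C\delta\qquad(a\in\mathcal D_k,\ y\in Y). \tag{A.7}
$$

### A.2 Smoothing by a random offset

Let $K_s=[-sb,sb]^n$. In this subsection assume $k\ge2$, $\mathsf H_k$, $\mathsf H_{k-1}$, and $a+K_2\subset\mathcal D_k$.

Let $\gamma$ be $\mathcal N(0,\sigma^2I)$ conditioned on $K_2$. Consider the joint law
$$
\prod_i(1+\xi_i\rho_i)\,\gamma(\mathrm d\xi)\,\mu_{k,a}(\mathrm d\theta_{1:k}).
$$
The coordinates of $\gamma$ are independent and centred, so the particles have marginal law $\mu_{k,a}$. Given $\xi$, their law is $\mu_{k,a+\xi}$. Since $1+\xi_i\rho_i\le2$, we have $\Pr(\xi\notin K_1)\le4ne^{-L/2}\le\tau$.

The law of $\xi$ is proportional to $e^{\Lambda_k(a+\xi)}\gamma(\mathrm d\xi)$. By Lemma A.1 it is $(2\sigma^2)^{-1}$-strongly log-concave on a convex set. It therefore satisfies (Bobkov and Ledoux, 2000)
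$$
\operatorname{var}h(\xi)\le2\sigma^2\,\mathbb E|\nabla h|^2,\qquad\log\mathbb Ee^{h-\mathbb Eh}\le\sigma^2\operatorname{Lip}(h)^2. \tag{A.8}
$$
For fixed $\theta$, let $\ell=\log(\mathrm dq_{k,a+\xi}/\mathrm dq_{k,a})(\theta)$. It is $C\delta$-Lipschitz in $\xi$ by (A.2) and (A.7), and $\mathbb Ee^\ell=1$. Thus $-C\delta^2\le\mathbb E\ell\le0$, and
$$
\log\mathbb Ee^{s\ell}\le C\delta^2(s^2+|s|)\qquad\text{for }|s|\le1/(C\delta). \tag{A.9}
$$
Since $\varepsilon/\delta=\varepsilon^{-1}\log^4n$, any variable satisfying (A.9) also satisfies
$$
\mathbb E\big(e^{|\ell|}\,1\{|\ell|>\varepsilon\}\big)\le Ce^{-\varepsilon/(C\delta)}\le\tau. \tag{A.10}
$$

The next lemma says that, on average over $\xi$, adding one particle changes derivatives by a small *relative* amount. For $0\le f\le1$, let $\psi(a)$ be the mean of $\sum_{j<k}f(\theta_j)$ under $\mu_{k-1,a}$.

**Lemma A.2.** *Given $\xi$, let $\vartheta=(\theta,\theta',\theta'')$ be three independent draws from $q_{k,a+\xi}$. Let $y\in Y$ depend only on $\vartheta$. Let $\phi(\xi)$ be an affine function of the entries of $\nabla\psi(a+\xi)$ and $\nabla^2\Lambda_{k-1}(a+\xi)$, with coefficients that depend only on $\vartheta$ and have modulus at most $n$. Then*
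$$
\mathbb E\{\phi(\xi+y)-\phi(\xi)\}^2\le C\varepsilon^2\,\mathbb E\phi(\xi)^2+\tau .
$$

*Proof.* Put $T=\sigma/\{B\delta(2L)^{1/2}\}$, so that $T\ge L^2/(C\varepsilon)$. For $|t|\le T$ we have $|ty|^2\le\sigma^2/(2L)$ and $\|Lty\|_\infty\le b$. Fix $\vartheta$ and $\xi\in K_1$.

We first show that the rational function $t\mapsto\phi(\xi+ty)$ is bounded on the complex disc $|t|\le2T$. Write $t=s+\mathrm is'$, and work under $\mu_{k-1,a+\xi+sy}$. Expectations at the complex offset are ratios $\mathbb E(G\Gamma)/\mathbb E\Gamma$, where
$$
\Gamma=\prod_l(1+\mathrm is'y_l\rho_l)=\exp\{\mathrm is'\langle y,\rho\rangle+O(\sigma^2)\}.
$$
Lemma A.1 gives $\operatorname{var}(s'\langle y,\rho\rangle)\le C\sigma^2$. Hence $|\Gamma|\le2$ and $|\mathbb E\Gamma|\ge1/2$. Also $|u_l+\mathrm is'y_l|\ge1/2$. By (A.1), $|\phi(\xi+ty)|\le n^c$ on the disc.

By Cauchy's estimates, the Taylor polynomial $P$ of degree $L$ approximates this function to within $n^c2^{-L}$ on $[-T,T]$. Expansion in Legendre polynomials gives $\sup_{[-T,T]}P^2\le(L+1)^2(2T)^{-1}\int_{-T}^TP^2$. Bernstein's inequality gives $\sup_{[0,1]}|P'|\le(2L/T)\sup_{[-T,T]}|P|$. Therefore
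$$
\{\phi(\xi+y)-\phi(\xi)\}^2\le\frac{C\varepsilon^2}{2T}\int_{-T}^T\phi(\xi+ty)^2\,\mathrm dt+\tau. \tag{A.11}
$$

Let $p$ be the conditional density of $\xi$ given $\vartheta$. By (A.2) and Lemma A.1, $\nabla^2\log p\succeq-2\sigma^{-2}I$ on $K_2$. For real $|t|\le T$, Taylor's theorem then gives
$$
p(\xi)\le e^2p(\xi+ty)+e^{-L/2}p(\xi-Lty).
$$
The first term suffices when $\langle\nabla\log p(\xi),ty\rangle\ge-1$, and the second suffices otherwise. Both shifted points lie in $K_2$. Hence $\int_{K_1}\phi(\xi+ty)^2p(\xi)\,\mathrm d\xi\le e^2\int_{K_2}\phi^2p+\tau$.

Now integrate (A.11) against $p$ over $K_1$, and average over $\vartheta$. The event $\xi\notin K_1$ contributes at most $\tau$. ∎

### A.3 Proof of Theorem 1

**Lemma A.3.** *Assume $k\ge2$, $\mathsf H_k$, $\mathsf H_{k-1}$ and $a+K_2\subset\mathcal D_k$. Then, under $\mu_{k,a}$,*
$$
|\operatorname{var}(F)-V_{k,a}(f)|\le C\varepsilon V_{k,a}(f)+n^{-10}\operatorname{osc}(f)^2 .
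$$

*Proof.* Normalise so that $0\le f\le1$. In this proof $q$, $D$, $V=V(f)$, $S=\operatorname{var}(F)$ and covariances refer to the offset $a+\xi$, and $\mathbb E$ averages over $\xi$. Let $v$ be the minimiser of (A.4) at the original offset $a$. Put
$$
f_0=f-\langle v,X\rangle,\qquad W=\mathbb E\{k\operatorname{var}_q(f_0)+|Dv|^2\}\ge\mathbb EV.
$$

*Step 1: a projection identity.* Let $g(\theta)=f(\theta)+\psi\{a+\xi+X(\theta)\}$, the conditional mean of $F$ given $\theta_1=\theta$ and $\xi$. Let $\zeta=\nabla\psi(a+\xi)$, and set
$$
\tilde g=kD^{-2}\operatorname{cov}_q(g,X),\qquad e=g-f-\langle\zeta,X\rangle,\qquad\tilde e=\tilde g+\zeta .
$$
Give pairs $(h,\tilde h)$ the Hilbert norm $\{k\operatorname{var}_q(h)+|D\tilde h|^2\}^{1/2}$. Let $\mathsf P$ project onto the orthogonal complement of the pairs $(-\langle v',X\rangle,v')$, $v'\in\mathbb R^n$. Then $V=\|\mathsf P(f,0)\|^2$.

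The pair $(g,\tilde g)$ lies in the range of $\mathsf P$, and equals $(f,0)+(\langle\zeta,X\rangle,-\zeta)+(e,\tilde e)$. Hence $(g,\tilde g)=\mathsf P(f,0)+\mathsf P(e,\tilde e)$. Moreover, $S=k\operatorname{cov}_q(f,g)$ is its inner product with $\mathsf P(f,0)$. With $\Delta=\|(e,\tilde e)\|$, it follows that
$$
|S-V|\le V^{1/2}\Delta,\qquad\|(g,\tilde g)\|\le V^{1/2}+\Delta. \tag{A.12}
$$

*Step 2: the error $\Delta$.* Put $z=X(\theta)-X(\theta')$, $y_s=sX(\theta)+(1-s)X(\theta')$ and $\phi(\xi)=\langle z,\nabla\psi(a+\xi)+v\rangle$. Then
$$
e(\theta)-e(\theta')=\int_0^1\{\phi(\xi+y_s)-\phi(\xi)\}\,\mathrm ds .
$$
We have $\langle\zeta+v,X\rangle=g-f_0-e$. So Lemma A.2 and (A.12) give
$$
\mathbb E\,k\operatorname{var}_q(e)\le C\varepsilon^2\,\mathbb E\,k\operatorname{var}_q\langle\zeta+v,X\rangle+\tau\le C\varepsilon^2(W+\mathbb E\Delta^2)+\tau .
$$

To bound $\tilde e$, compute $\operatorname{cov}(F,\rho)$ first by (A.3) and then by conditioning on $\theta_1$:
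$$
-\tilde g+\operatorname{cov}(F,R)=\int\nabla\psi(a+\xi+X)\,\mathrm dq+\operatorname{cov}_q\{g,\nabla\Lambda_{k-1}(a+\xi+X)\}.
$$
Both covariances in this display have squared norm at most $C\delta^2S$, by Lemma A.1 and (A.7). Apply Lemma A.2 to each entry of $\nabla\psi$, with $y=X(\theta)$. It shows that the integral differs from $\zeta$ by at most $C\varepsilon^2\mathbb E|\zeta|^2+\tau$ in mean square. Since $\zeta=\tilde e-\tilde g$, (A.12) gives $\mathbb E|D\tilde e|^2\le C\varepsilon^2(W+\mathbb E\Delta^2)+\tau$.

Adding the two bounds and absorbing $\mathbb E\Delta^2$ yields $\mathbb E\Delta^2\le C\varepsilon^2W+\tau$. By (A.12),
$$
|\mathbb ES-\mathbb EV|\le C\varepsilon W+\tau. \tag{A.13}
$$

*Step 3: removing the offset.* By (A.8), (A.1) and Lemma A.1, the conditional mean of $F$ given $\xi$ has variance at most $C\sigma^2\mathbb ES$. So the variance of $F$ under $\mu_{k,a}$ lies between $\mathbb ES$ and $(1+C\varepsilon)\mathbb ES$.

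The entry $D_{ii}$ is $\xi_i$ plus the conditional mean of the original $u_i$. By Jensen's inequality, this conditional mean is sub-Gaussian with proxy $B^2/m$. Outside an event of probability $\tau$, all the $D_{ii}$ are therefore within a factor $1\pm C\varepsilon$ of their values at $a$.

Since $\mathbb Eq=q_{k,a}$, the law of total variance now gives $W\le(1+C\varepsilon)V_{k,a}(f)+\tau$. Conversely, apply (A.5) and (A.10) to the residual of the minimiser at $a+\xi$. This gives $\mathbb EV\ge(1-C\varepsilon)V_{k,a}(f)-\tau$. Together with (A.13), these bounds prove the lemma. ∎

**Lemma A.4.** *$\mathsf H_k$ holds for every $k\le m$.*

*Proof.* The cases $k=0,1$ are immediate. Let $k\ge2$, assume the earlier cases, and fix $\nu$ and $a\in\mathcal D_k$.

For $y,y'\in Y$, the log density ratio of $q_{k-1,a+y}$ and $q_{k-1,a+y'}$ has oscillation at most $C\delta^2$. This follows from (A.2) and the Hessian bound for $\Lambda_{k-2}$. As $q=q_{k,a}$ is a mixture of these measures,
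$$
|\mathrm dq_{k-1,a+y}/\mathrm dq-1|\le C\delta^2\qquad(y\in Y). \tag{A.14}
$$
Thus $(\theta_1,\theta_2)$ has density $1+\Psi$ with respect to $q\otimes q$, where $|\Psi|\le C\delta^2\le\delta$. For centred $f$,
$$
\operatorname{var}(F)=k\langle f,\{I+(k-1)\Psi\}f\rangle_{L^2(q)} .
$$
If $k\le1/\delta$, this identity and the bound $\operatorname{osc}\langle v,u\rangle\le kB\delta|v|$ prove $\mathsf H_k$. Suppose from now on that $k>1/\delta\ge1000$.

We first obtain a weaker constant. By (A.1), Lemma A.1, $\mathsf H_{k-1}$ and (A.14), we have $|\nabla\psi|^2\le Ck\operatorname{var}_q(f)$ on $a+Y$. Conditioning on $\theta_1$ gives
$$
\operatorname{var}(F)\le\{4(k-1)+2+C\delta^2k\}\operatorname{var}_q(f)\le5k\operatorname{var}_q(f).
$$
So (A.6) holds with $\kappa=5$ at every level up to $k$.

Now condition on particles one at a time until $k'=\lfloor0.99k\rfloor$ remain. By (A.6),
$$
\mathbb E\operatorname{var}(F\mid\theta_{k'+1:k})\ge\prod_{j=k'+1}^k(1-5/j)\operatorname{var}(F)\ge0.9\operatorname{var}(F).
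$$
The new offset is $a'=a+\sum_{j>k'}X(\theta_j)$. It satisfies $a'+K_2\subset\mathcal D_{k'}$, because $h_{k'}-h_k\ge1/(400\log n)\ge2b$. Lemma A.3 therefore applies at level $k'<k$, and gives
$$
\operatorname{var}(F)\le2\,\mathbb EV_{k',a'}(f)+2n^{-10}\operatorname{osc}(f)^2. \tag{A.15}
$$

For $f=\langle v,X\rangle$ we have $V_{k',a'}(f)\le4B^2|v|^2$, which proves the second inequality of $\mathsf H_k$.

For general $f$ we have $\mathbb EV_{k',a'}(f)\le k\operatorname{var}_q(f)$. If the first inequality of $\mathsf H_k$ failed, the compact symmetric operator $(k-1)\Psi$ would have an eigenvalue above 3. Its eigenfunction $f$ is centred, and the eigenvalue equation gives $\operatorname{osc}(f)^2\le k^2\operatorname{var}_q(f)$. Then (A.15) yields $\operatorname{var}(F)\le3k\operatorname{var}_q(f)$, a contradiction. ∎

The constants in $\mathsf H_k$ do not depend on $k$, so neither do the constants $C$ in the induction. Theorem 1 is now Lemma A.3 with $k=m$, $a=\mathbf 1$ and $\nu=\Pi$. ∎

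### A.4 Proof of Theorem 2

Work at $k=m$ and $a=\mathbf 1$. A superscript $-i$ means that observation $i$ is omitted from (1), with $m$ and $\alpha=1$ unchanged. That posterior has density $\tilde\rho_i=\rho_i/\mathbb E\rho_i$ with respect to $Q_{n,m}$.

For $c\in\mathbb R^n$, put $v_i=c_i/(\bar u_i^2\,\mathbb E\rho_i)$. Jensen's inequality gives $|Dv|\le|c|$. By (A.3), $\langle c,\tilde\rho\rangle$ equals $-\langle v,u\rangle$ plus a term with standard deviation at most $C\delta|c|$. Lemma A.3 gives $\operatorname{var}\langle v,u\rangle\le(1+C\varepsilon)|Dv|^2$. Hence $\|\operatorname{cov}(\tilde\rho)\|\le1+C\varepsilon$.

With $Z=\mathbb E(G\mid x_{1:n})$, it follows that for every data set,
$$
\sum_i(Z^{-i}-Z)^2=|\operatorname{cov}(G,\tilde\rho)|^2\le(1+C\varepsilon)\operatorname{var}(G\mid x_{1:n}). \tag{A.16}
$$
Since $Z^{-i}$ does not depend on $x_i$, the Efron–Stein inequality gives $\operatorname{var}_0(Z)\le\sum_i\mathbb E_0(Z-Z^{-i})^2$. ∎

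### A.5 Proof of Theorem 3

Normalise so that $0\le f\le1$. Steps 1 to 3 are non-asymptotic and do not use non-degeneracy.

*Step 1: concentration of the marginal.* Fix $\theta$, and let $Z=\log(\mathrm d\bar Q/\mathrm d\Pi)(\theta)$. Then $Z^{-i}-Z=\log\mathbb E(\tilde\rho_i\mid\theta_1=\theta)$. By (A.2) and (A.7), $\sum_i(Z^{-i}-Z)^2\le C\delta^2$.

The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) states that
$$
\operatorname{Ent}(e^{sZ})\le\sum_i\mathbb E_0\big[e^{sZ}\chi\{s(Z^{-i}-Z)\}\big],\qquad\chi(t)=e^t-t-1 .
$$
Since $\chi(t)\le t^2$ for $|t|\le1$, Herbst's argument gives $\log\mathbb E_0e^{s(Z-\mathbb E_0Z)}\le C\delta^2s^2$ for $|s|\le1/(C\delta)$. Hence $\log(\mathrm d\bar Q/\mathrm dQ_\circ)(\theta)$ satisfies (A.9).

By (A.10) and Markov's inequality, there is an event of probability at least $1-\tau$ on which
$$
(\bar Q+Q_\circ)\{\theta:|\log\mathrm d\bar Q/\mathrm dQ_\circ|>\varepsilon\}\le\tau .
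$$

*Step 2: replacing $(\bar Q,P_n)$ by $(Q_\circ,P_0)$.* Let $\bar w$ and $w'$ be the minimisers of (3) for $(\bar Q,P_n)$ and $(Q_\circ,P_n)$. In the coordinates of (A.4), the two objectives are
$$
J_Q(v)=m\operatorname{var}_Q(f-\langle v,X\rangle)+\sum_i(Qt_{x_i})^2v_i^2,\qquad Q\in\{\bar Q,Q_\circ\}.
$$
On the event of Step 1, $\bar Qt_x/Q_\circ t_x=1\pm C\varepsilon$ for all $x$. By (A.5), each objective is at most $1+C\varepsilon$ times the other, plus $\tau$, on the ball $|v|^2\le m$ containing both minimisers. Each also exceeds its minimum by at least the squared distance to its minimiser. Thus, on this event,
$$
|\mathcal V(f;\bar Q,P_n)-\mathcal V(f;Q_\circ,P_n)|+n^{-1}P_n(\bar w-w')^2\le C\varepsilon\,\mathcal V(f;Q_\circ,P_n)+\tau .
$$
Off the event, these quantities are bounded by a power of $n$.

Let $H'$ and $H$ be the operators for $(Q_\circ,P_n)$ and $(Q_\circ,P_0)$, with residuals $g'$ and $g$. Put $\kappa=\lambda\|H'-H\|$. The operator $H'$ is an average of independent bounded rank-one operators with mean $H$. Computing the Hilbert–Schmidt variance gives $\mathbb E_0\kappa^2\le C\lambda^2/n=C\delta^2$.

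The operators $I+\lambda H'$ and $I+\lambda H$ are within a factor $1+\kappa$ of each other, and so are the two values of $\mathcal V$. Moreover $g'-g=-(I+\lambda H')^{-1}\lambda(H'-H)g$, so
$$
n^{-1}P_n(w'-w_n)^2=m^{-1}\langle g'-g,\lambda H'(g'-g)\rangle\le m^{-1}\kappa^2\operatorname{var}_{Q_\circ}(g)\le\kappa^2\mathcal V_n .
$$
Combining the two comparisons,
$$
\mathbb E_0|\mathcal V(f;\bar Q,P_n)-\mathcal V_n|+n^{-1}\mathbb E_0P_n(\bar w-w_n)^2\le C\varepsilon\mathcal V_n+\tau. \tag{A.17}
$$

*Step 3: the linear expansion.* Write $V=V_{m,\mathbf 1}$, and let $\bar v$ be the minimiser in (A.4). By the projection description in Lemma A.3, the bilinear form of $V$ satisfies $V(f,\langle c,X\rangle)=\langle D\bar v,Dc\rangle$.

That lemma bounds the quadratic form $\operatorname{var}(F)-V(f)$ by the square of the seminorm $\{C\varepsilon V(f)\}^{1/2}+n^{-5}\operatorname{osc}(f)$. Polarisation therefore gives
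$$
|D^{-1}\operatorname{cov}(F,u)-D\bar v|\le C\varepsilon V(f)^{1/2}+n^{-4}.
$$
Now $\bar Qf-\bar Q^{-i}f=-\operatorname{cov}(F,\tilde\rho_i)/m$, and $\bar u_i\,\mathbb E\rho_i=1\pm C/m$. Using (A.3) and Lemma A.1,
$$
\sum_i\{\bar Qf-\bar Q^{-i}f-\bar w(x_i)/n\}^2\le C\varepsilon^2\mathcal V(f;\bar Q,P_n)+n^{-8}.
$$
Apply Efron–Stein to $\bar Qf-P_nw_n$, comparing it with $\bar Q^{-i}f-n^{-1}\sum_{l\ne i}w_n(x_l)$. By (A.17),
$$
\mathbb E_0\{\bar Qf-Q_\circ f-(P_n-P_0)w_n\}^2\le C\varepsilon\mathcal V_n+n^{-7}.
$$
This proves (ii), because $\mathcal V_n\gg m^{-2}\ge n^{-2}$.

*Step 4: posterior normality.* We use Laplace transforms, as in Castillo and Rousseau (2015). Fix the data, and tilt the prior by $e^{sf}$. This tilts the posterior by $e^{sF}$. Let $q_s$, $V_s$ and $g_s$ be the resulting marginal, value of (A.4), and conditional mean of $F$ given $\theta_1$.

By Lemma A.3 at level $m-1$ and (A.14), we have $|\nabla\psi|^2\le C(V_s+n^{-10})$ on $\mathbf 1+Y$. Hence
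$$
\big|\partial_s\log(\mathrm dq_s/\mathrm d\Pi)\big|=|g_s-q_sg_s|\le2+C\delta V_s^{1/2}.
$$
Changing the log density of the marginal by at most $t$ changes (A.4) by a factor of at most $e^{2t}$, since $\bar u_i=q_st_{x_i}$.

Fix $s_0$ and consider $|s|\le s_0V_0^{-1/2}$. For as long as $V_s\le2V_0$, we obtain
$$
|\log(V_s/V_0)|\le s_0(4V_0^{-1/2}+C\delta).
$$
By (A.17), $V_0/(m^2\mathcal V_n)\to1$ in probability, so $V_0\to\infty$. By continuity, $V_s/V_0\to1$ uniformly on the whole interval.

The second derivative of the cumulant generating function of $F$ is the tilted variance. By Lemma A.3 it equals $\{1+o_P(1)\}V_0$ on this interval. So the posterior moment generating function of $(F-\mathbb EF)/V_0^{1/2}$ converges to $e^{s^2/2}$, which proves (i).

*Step 5: coverage.* By (i), the endpoints of $I_n$ are $\bar Qf\pm\{z+o_P(1)\}\mathcal V_n^{1/2}$. The formula for $w_n$ gives $\|w_n\|_\infty/n\le B(\mathcal V_n/m)^{1/2}$. So the Lindeberg theorem applies to $(P_n-P_0)w_n/\mathcal V_n^{1/2}$, along every subsequence on which $\mathcal S_n/\mathcal V_n$ converges in $[0,1]$. Together with (ii), this proves (iii). ∎

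### A.6 Proof of Theorem 4

The objective in (2) is strictly convex, and its sublevel sets are weakly compact in $L^1(\Pi)$. Its score term has a bounded first variation. So it has a unique minimiser, characterised by the condition that $\log(\mathrm dQ/\mathrm d\Pi)-\lambda\int p_\theta/p_Q\,\mathrm dP_0$ is constant in $\theta$. With $r_x=p_\theta(x)/p_{Q_\circ}(x)$, define
$$
\eta=\log\frac{\mathrm dQ_\circ}{\mathrm d\Pi}-\lambda\int r_x\,\mathrm dP_0(x).
$$
We will prove that
$$
\operatorname{osc}(\eta)\le C\delta^2,\qquad\operatorname{var}_{Q_\circ}(\eta)\le C\delta^2d_n/m. \tag{A.18}
$$
The first bound gives the first assertion, with $\Pi'\propto e^\eta\Pi$.

*Step 1: decomposition.* Given the data, draw the random offset $\xi$ at $(m,\mathbf 1)$. Put $a=\mathbf 1+\xi$ and $q=q_{m,a}$. Let $\mathbb E$ average over both the data and $\xi$, so that $\mathbb Eq=Q_\circ$. The variable $\ell_\theta=\log(\mathrm dq/\mathrm dQ_\circ)(\theta)$ satisfies (A.9), by Section A.2 and Step 1 of Section A.5. Set
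$$
e(\theta)=\Lambda_{m-1}\{a+X(\theta)\}-\langle\nabla\Lambda_m(a),X(\theta)\rangle .
$$
Given the particles and the data, $1/(u_i+\xi_i)$ has mean $1/u_i$. So the average of $\partial_i\Lambda_m(a)$ over $\xi$ is $\partial_i\Lambda_m(\mathbf 1)=1/\bar Q^{-i}t_{x_i}$. Averaging (A.2) shows that, up to a constant, $\eta=\eta_1+\eta_2+\eta_3$, where
$$
\eta_1=-\mathbb E\ell_\theta,\qquad\eta_2=\mathbb Ee,\qquad\eta_3=\lambda\int t_x\Big\{\mathbb E_0\frac1{\bar Q^{-i}t_x}-\frac1{Q_\circ t_x}\Big\}\mathrm dP_0(x).
$$
The last expression does not depend on $i$.

By (3), $\int\mathcal V(r_x;Q,P)\,\mathrm dP(x)\le d_n/n$ for every $(Q,P)$, with $r_x$ defined by $Q$. Theorem 1 therefore gives $\sum_i\operatorname{var}(u_i)\le Cd_n$ under $Q_{n,m}$. Since $\operatorname{var}(\rho_i)\le16\operatorname{var}(u_i)$, the law of total variance and (A.6) give
$$
\mathbb E\sum_i\operatorname{var}_q\{\partial_i\Lambda_{m-1}(a+X)\}\le Cd_n/m. \tag{A.19}
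$$
The same bound holds with $\xi$ set to zero.

*Step 2: the term $\eta_1$.* By (A.9), $0\le\eta_1\le C\delta^2$. For $\ell\ge-1$, the quantity $e^\ell-1-\ell$ is at most a constant times $(e^{\ell/2}-1)^2$. By (A.10),
$$
Q_\circ\eta_1\le C\,\mathbb E\,\mathsf h^2(q,Q_\circ)+\tau\le C\,\mathbb E\,\mathsf h^2(q,\bar Q)+C\,\mathbb E\,\mathsf h^2(\bar Q,Q_\circ)+\tau,
$$
where $\mathsf h$ is the $L^2$ distance between square roots of densities.

For a random density, the expected value of $\mathsf h^2$ to its mean is at most twice the integrated variance of its square root. Apply (A.8) to that variance for the first term, and Efron–Stein for the second. For the latter, use $\mathsf h^2(\bar Q^{-i},\bar Q)\le\operatorname{var}_{\bar Q}(\mathrm d\bar Q^{-i}/\mathrm d\bar Q)$. By (A.2) and (A.19), both terms are at most $Cd_n/m$. Hence $Q_\circ\eta_1^2\le C\delta^2d_n/m$.

*Step 3: the term $\eta_2$.* By (A.7), $\operatorname{osc}(e)\le C\delta^2$. By (A.5) and (A.10), $\operatorname{var}_{Q_\circ}(\eta_2)\le2\,\mathbb E\operatorname{var}_q(e)+\tau$.

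Let $M=\nabla^2\Lambda_{m-1}$, and take $\vartheta$, $z$ and $y_s$ as in Lemmas A.2 and A.3. Recall that $\nabla\Lambda_m(a)$ is the mean of $\nabla\Lambda_{m-1}\{a+X(\theta'')\}$. So $e(\theta)-e(\theta')$ is the average, over $\theta''$ and uniform $s,t\in[0,1]$, of
$$
\big\langle M\{a+ty_s+(1-t)X(\theta'')\}z,\ y_s-X(\theta'')\big\rangle .
$$
The second vector has length at most $B\delta$. Write $\|\cdot\|_2$ for the root mean square. Lemma A.2, applied to each coordinate, gives for every $y(\vartheta)\in Y$
$$
\|M(a+y)z-M(a)z\|_2\le\tfrac12\|M(a)z\|_2+\tau .
$$
Using this both for $y$ and for the points $y_s$,
$$
\|M(a+y)z\|_2\le3\Big\|\int_0^1M(a+y_s)z\,\mathrm ds\Big\|_2+\tau .
$$
The integral equals $\nabla\Lambda_{m-1}\{a+X(\theta)\}-\nabla\Lambda_{m-1}\{a+X(\theta')\}$. By (A.19), its mean square is at most $Cd_n/m$. Hence $\operatorname{var}_{Q_\circ}(\eta_2)\le C\delta^2d_n/m$.

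*Step 4: the term $\eta_3$.* For fixed $x$, let $Z=\bar Qt_x\ge1$ and $s(x)=\mathbb E_0\operatorname{var}(\widehat Q_mt_x\mid x_{1:n})$. By (A.16), exchangeability of the data, and Theorem 2,
$$
|\mathbb E_0(1/Z^{-i})-1/\mathbb E_0Z|\le\mathbb E_0|Z-Z^{-i}|+\operatorname{var}_0(Z)\le\{2s(x)/n\}^{1/2}+2s(x).
$$
Theorem 1 and (A.17) give $\int s\,\mathrm dP_0\le Cd_n/n$. Thus $|\eta_3|\le Cd_n/m$, which is also at most $C\delta^2$. This completes the proof of (A.18).

*Step 5: comparison with $Q_\lambda$.* Put $\omega=p_{Q_\lambda}/p_{Q_\circ}\in[1/B,B]$. The fixed-point equation for $Q_\lambda$ gives, up to a constant,
$$
\log\frac{\mathrm dQ_\lambda}{\mathrm dQ_\circ}=-\lambda\int r_x\,\frac{\omega(x)-1}{\omega(x)}\,\mathrm dP_0(x)-\eta. \tag{A.20}
$$
Let $J=d_{\mathrm{KL}}(Q_\lambda;Q_\circ)+d_{\mathrm{KL}}(Q_\circ;Q_\lambda)$. Integrate (A.20) against $Q_\lambda-Q_\circ$, and apply the Donsker–Varadhan inequality:
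$$
J+\lambda P_0\frac{(\omega-1)^2}{\omega}=-(Q_\lambda-Q_\circ)\eta\le\frac J2+\frac12\log Q_\circ e^{-2(\eta-Q_\circ\eta)}\le\frac J2+2\operatorname{var}_{Q_\circ}(\eta).
$$
So $J+\lambda P_0(\omega-1)^2\le C\delta^2d_n/m$.

Substituting this into (A.20) bounds its oscillation by $C\delta^2d_n^{1/2}$. This is at most one when $\delta^2d_n\le1$, so the $\chi^2$ divergence of $Q_\lambda$ from $Q_\circ$ is at most $CJ$.

Finally, $f=g+\int w_nr_x\,\mathrm dP_0$ up to a constant, with $\operatorname{var}_{Q_\circ}(g)\le m\mathcal V_n$ and $P_0w_n^2\le n\mathcal V_n$. By Cauchy–Schwarz,
$$
|(Q_\lambda-Q_\circ)f|\le|(Q_\lambda-Q_\circ)g|+|P_0\{w_n(\omega-1)\}|\le C\delta\,(d_n\mathcal V_n)^{1/2}.
$$
This is $o(\mathcal V_n^{1/2})$ under the last hypothesis of the theorem, which proves the final assertion. ∎

### A.7 Proof of Proposition 1

Let $N=\sum_j\theta_j$, $\pi_N=1/4+N/(2m)$ and $S=\sum_ix_i$. The posterior of $N$ is proportional to $\binom mN\{\pi_N^S(1-\pi_N)^{n-S}\}^\alpha$, which is log-concave in $N$.

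(i) Put $N_0=\lfloor m/2\rfloor$ and $\kappa=\operatorname{logit}\pi_{N_0+1}-\operatorname{logit}\pi_{N_0}\ge2/m$. Take $P_0=\mathrm{Bernoulli}(p)$, where
$$
p=\kappa^{-1}\log\frac{1-\pi_{N_0}}{1-\pi_{N_0+1}}\in[1/4,3/4].
$$
The log posterior odds of $N_0+1$ against $N_0$ equal $\kappa(S-np)+O(1)$. Since $\kappa n^{1/2}\to\infty$, they tend to $+\infty$ or $-\infty$, each with limiting probability $1/2$. By log-concavity, the posterior probability of $\{N>N_0\}$ tends to one or zero accordingly. The interval $I_n$ then lies in $[(N_0+1)/m,1]$ or in $[0,N_0/m]$, respectively, and these sets are disjoint.

(ii) By symmetry, $Q_\lambda f=1/2$. The variable $t=n^{1/2}(N/m-1/2)$ lies on a grid of mesh $n^{1/2}/m\to0$. Put $Z_n=(2S-n)/n^{1/2}$. On bounded sets of $t$, the log posterior is $\alpha(tZ_n-t^2/2)+o_P(1)$ up to a constant, because the log binomial coefficient varies by $O(m/n)$. Log-concavity controls the tails. So the posterior of $t$ is asymptotically $\mathcal N(Z_n,1/\alpha)$, while $Z_n$ is asymptotically $\mathcal N(0,1)$. The stated coverage follows. ∎
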